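# Exact algorithms and a complexity dichotomy for weighted triple partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of splitting an edge-weighted complete graph with $3k$ vertices into $k$ triples of maximum total score. When the weights are in $\{0,1\}$, a triple with $i$ edges of weight 1 receives a fixed score $\varphi_i$. The NP-hard 2-path partition and triangle partition problems correspond to $\varphi=(0,1,2,2)$ and $\varphi=(0,1,2,3)$. We classify every fixed rational $\varphi$: the problem is solvable in polynomial time if $\max\{\varphi_0,\varphi_1\}=\max\{\varphi_2,\varphi_3\}$, and it is NP-hard otherwise.

The main tool is a min–max formula for the number of disjoint triples that induce an odd number of edges. It holds for all graphs outside one switching class on six vertices. For arbitrary non-negative weights, we also classify all scores that are a fixed linear combination of the three sorted edge weights of a triple.

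*Keywords:* Graph partitioning, Graph packing, Complexity dichotomy, Matching, Signed graphs

## 1. Introduction

Let $G$ be a complete graph with $n=3k$ vertices and edge weights in $\{0,1\}$, and let $H$ be the spanning subgraph formed by the edges of weight 1. A *triple* is a set of three vertices, and its *type* is the number of edges it induces in $H$. For a fixed vector $\varphi=(\varphi_0,\varphi_1,\varphi_2,\varphi_3)$ of rational numbers, a triple of type $i$ has *score* $\varphi_i$. In the $\varphi$-Triple Partition ($\varphi$-TP) problem, the goal is to split the vertices into $k$ triples of maximum total score.

Three choices of $\varphi$ are familiar. The vectors $(0,1,2,2)$ and $(0,1,2,3)$ give the $\{0,1\}$ versions of Maximum Weight 2-Path Partition (M2PP) and Maximum Weight Triangle Partition (MTP), studied by Bar-Noy et al. [2]. Both are NP-hard. The vector $(0,1,1,1)$ gives a maximum matching problem. We ask which other ways of scoring a triple can be optimized exactly.

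Our main result is a complete answer, and it includes tractable scores that depend on all three edges. For example, read weight 1 as friendship and weight 0 as enmity. Then $(0,1,0,1)$ counts the teams that are balanced in the sense of Harary [6], namely those of type 1 or 3. It is NP-hard to decide whether all teams can have type 1, and also whether all teams can have type 3. We show that the number of balanced teams can nevertheless be maximized in polynomial time.

As in [2], we distinguish a *packing*, which is any family of disjoint triples, from a *partition*, which covers all vertices. A triple is *odd* if its type is 1 or 3, *mixed* if its type is 1 or 2, and *homogeneous* if its type is 0 or 3. We write $\nu(H)$ for the size of a maximum matching of $H$ and $\overline H$ for the complement of $H$.

### 1.1. Related work

Bar-Noy et al. [2] approximate M2PP within $7/12$ for non-negative weights and within $3/4$ for $\{0,1\}$ weights, and they use the latter algorithm to approximate MTP on $\{0,1\}$ weights. Zhao and Xiao [15] raise the first ratio to $10/17$. The weighted 3-Set Packing algorithm of Wang et al. [13] gives a ratio of $2/3-\epsilon$ for both problems. We do not improve these ratios, since our subject is the boundary of exact solvability.

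Garey and Johnson [5] treat the NP-completeness of partitioning a graph into triangles or into 2-paths. Kirkpatrick and Hell [7] extend this to copies of any fixed connected graph with at least three vertices, and also consider induced copies. The NP-hardness half of our classification for $\{0,1\}$ weights is essentially classical, and our reduction uses gadgets of the kind found in [5]. The new half is the algorithmic one. Tractable extensions of matching include those of Cornuéjols et al. [4] and of Anshelevich and Karagiozova [1]. They rely on parts of size two, which are not available here. Moon [9] studies how many disjoint homogeneous triples every graph must contain.

The odd triples of a graph form a *two-graph*; see Seidel [11] for this notion and for the switching operation used below. They are also the negative triangles of the signed complete graph whose negative edges are those of $H$. Packing negative cycles is NP-hard in general signed graphs and is discussed in the problem collection of Zaslavsky [14]. Slilaty [12], completing work of Lovász, characterizes the signed graphs without two disjoint negative cycles. The exception in our Theorem 2 is one of the projective-planar examples there. The idea of minimizing a Tutte–Berge expression over switchings appears in the theorem of Chudnovsky et al. [3] on packing non-zero paths. We know of no earlier formula for packing odd triples and of no earlier classification of $\varphi$-TP.

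### 1.2. Contribution

We prove the algorithmic part of the following theorem in Section 4 and the hardness part in Section 5.

**Theorem 1.** *Fix $\varphi\in\mathbb Q^4$. On $\{0,1\}$-edge-weighted graphs, $\varphi$-TP is solvable in polynomial time if*
$$\max\{\varphi_0,\varphi_1\}=\max\{\varphi_2,\varphi_3\}.$$
*Otherwise it is NP-hard, and if in addition $\varphi\ge 0$, it has no polynomial-time approximation scheme unless P = NP.*

The degree of the polynomial may depend on $\varphi$, and in one case it involves a large Ramsey number. The algorithms use two exact formulas. For a vertex $v$ of $H$, the *link* $L_v$ is the graph on the other vertices in which $uw$ is an edge exactly when $\{u,v,w\}$ is odd. We call $H$ *exceptional* if it has six vertices and some link is a 5-cycle. The first formula is proved in Section 3.

**Theorem 2.** *Let $H$ be a non-exceptional graph on $n\ge1$ vertices. The maximum number of disjoint odd triples in $H$ is*
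$$\min\Big\{\lfloor n/3\rfloor,\ \min_{v}\nu(L_v)\Big\}.$$
*In an exceptional graph the maximum is 1. In all graphs, a maximum packing of odd triples can be found in polynomial time.*

In a signed complete graph, triangulating a negative cycle shows that its vertex set contains a negative triangle. Thus Theorem 2 also solves the problem of packing vertex disjoint negative cycles in signed complete graphs. The second formula is proved in Section 4.1.

**Theorem 3.** *Every graph $H$ on $3k$ vertices has a partition with exactly $\max\{0,k-\nu(H)\}$ triples of type 0 and exactly $\max\{0,k-\nu(\overline H)\}$ triples of type 3. This partition minimizes both numbers simultaneously and can be found in polynomial time.*

Finally, we allow arbitrary non-negative weights. Fix rationals $\alpha,\beta,\gamma$, and give a triple with edge weights $x\ge y\ge z$ the score $\alpha x+\beta y+\gamma z$. M2PP is the case $(1,1,0)$ and MTP is the case $(1,1,1)$. In Section 5 we show that only the matching objectives remain tractable.

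**Theorem 4.** *Fix $\alpha,\beta,\gamma\in\mathbb Q$. For non-negative rational weights, a partition of maximum score can be found in polynomial time if $\alpha\ge0=\beta=\gamma$ or $\gamma\le0=\alpha=\beta$. In all other cases the problem is strongly NP-hard.*

For instance, maximizing the sum of the ranges $x-z$ takes polynomial time for $\{0,1\}$ weights but is NP-hard in general.

## 2. Preliminaries

The *cost* of type $i$ is $c_i=\max_j\varphi_j-\varphi_i\ge0$. Maximizing the score of a partition is the same as minimizing its cost. Complementing $H$ turns type $i$ into type $3-i$.

**Switching.** To *switch* $H$ at a vertex set $S$ is to exchange edges and non-edges between $S$ and the remaining vertices. This preserves the parity of every triple. Switching at the neighborhood of $v$ isolates $v$ and leaves $L_v$ on the other vertices. Hence the exceptional graphs are the switchings of $C_5+K_1$, a 5-cycle together with an isolated vertex.

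Let $p(H)$ be the maximum number of disjoint odd triples, and let $\mu(H)$ be the minimum of $\nu(H')$ over all switchings $H'$ of $H$. An odd triple contains an edge in every switching, and deleting a vertex lowers a matching number by at most one. So for every vertex $v$,
$$p(H)\le\mu(H)\le\nu(L_v)\le\frac{n-1}{2}
\qquad\text{and}\qquad \mu(H-v)\ge\mu(H)-1. \tag{1}$$

Within a set of four vertices, each edge lies in two triples. This gives our first observation.

**Observation 1.** *Any four vertices contain an even number of odd triples. In particular, if $T$ is odd and $y\notin T$, then $T-t+y$ is odd for some $t\in T$.*

**Matchings.** For a vertex set $Z$, define
$$r(H,Z)=|Z|+\sum_K\lfloor |K|/2\rfloor,$$
where $K$ ranges over the components of $H-Z$. Every edge meets $Z$ or lies within a component, so $\nu(H)\le r(H,Z)$.

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We call $Z$ *admissible* if every component of $H-Z$ of odd order is factor-critical and every component of even order has a perfect matching. Switching at a subset of $Z$ affects neither $r(H,Z)$ nor admissibility. We use the following part of the Gallai–Edmonds theorem [8].

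**Fact 1.** *Every graph $H$ has an admissible set $Z$ with $r(H,Z)=\nu(H)$, and such a set can be found in polynomial time.*

We also use an immediate consequence of Hall's theorem.

**Observation 2.** *Suppose there are $e$ items and at least $e$ objects, and each item is barred from at most one object. Then the items can be given distinct permitted objects, unless there are exactly $e\ge1$ objects and all items are barred from the same one.*

## 3. Packing odd triples

In this section $H$ has vertex set $V$, and $n=|V|$ need not be divisible by 3. We show that $p(H)=\min\{\lfloor n/3\rfloor,\mu(H)\}$ for non-exceptional $H$. We first treat the case $\mu(H)\le n/3$ and then use induction.

### 3.1. Graphs with a small matching number after switching

Let $Z$ be admissible, and put $m=r(H,Z)$ and $e=m-|Z|$. The number of odd components of $H-Z$ is
$$n-|Z|-2e=2|Z|+e+(n-3m). \tag{2}$$

Give each $z\in Z$ two *slots*, $z^+$ and $z^-$. A vertex outside $Z$ *fits* $z^+$ if it is adjacent to $z$, and fits $z^-$ otherwise. A *filling* of $Z$ assigns a fitting vertex to every slot, with the $2|Z|$ assigned vertices taken from distinct odd components.

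For a set $\Sigma$ of slots, let $\Gamma(\Sigma)$ be the set of odd components containing a vertex that fits some slot of $\Sigma$. By Hall's theorem, a filling exists if and only if $|\Gamma(\Sigma)|\ge|\Sigma|$ for all $\Sigma$. Note that $\Gamma(\{z^+,z^-\})$ contains every odd component.

**Lemma 1.** *If $Z$ is admissible and $r(H,Z)=\mu(H)\le n/3$, then $Z$ has a filling.*

**Proof.** Let $\Sigma$ be a set of slots. If it contains both slots of some vertex, then $|\Gamma(\Sigma)|\ge2|Z|\ge|\Sigma|$ by (2).

Otherwise, switch at $\{z:z^-\in\Sigma\}$ to obtain $H'$. Since $\mu(H)\le\nu(H')\le r(H,Z)$, the graph $H'$ has a matching of size $r(H,Z)$. This matching has $|Z|$ edges meeting $Z$ and $\lfloor|K|/2\rfloor$ edges inside each component $K$. It therefore matches the vertices of $Z$ into distinct odd components. If $z$ has a slot in $\Sigma$, then its partner fits that slot. Hence $|\Gamma(\Sigma)|\ge|\Sigma|$. ∎

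**Lemma 2.** *Let $Z$ be an admissible set that has a filling, and suppose $m=r(H,Z)\le n/3$. Then $H$ has $m$ disjoint odd triples, unless $Z=\emptyset$ and $H$ is $C_5+K_1$.*

**Proof.** Choose a representative from each odd component, using the assigned vertex whenever the filling uses that component. By admissibility, the remaining vertices of $H-Z$ have a perfect matching $N$. It has $e=m-|Z|$ edges.

The representatives are pairwise non-adjacent, so each $z\in Z$ forms a triple of type 1 with the vertices in its slots. Let $Y$ be the set of unassigned representatives. By (2), $|Y|\ge e$. An edge of $N$ forms a triple of type 1 with any vertex of $Y$ outside its own component. By Observation 2 we obtain $m$ odd triples, unless $|Y|=e\ge1$ and all of $N$ lies in one component $K$ whose representative $y$ belongs to $Y$.

Suppose this happens. If some $z\in Z$ exists, put $y$ into the slot of $z$ that it fits, and move the previous occupant to $Y$. Now $Y$ avoids $K$, and we are done.

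We may thus assume that $Z=\emptyset$. Then $H$ consists of the factor-critical graph $K$ on $2m+1$ vertices and $m-1$ isolated vertices. It suffices to find an odd triple $T\subseteq K$ such that $K-T$ has a perfect matching. Suppose there is none. Then:

$(*)$ For every $x\in K$ and every perfect matching of $K-x$, the vertex $x$ is adjacent to exactly one end of each matching edge.

In particular, $K$ is $m$-regular. Write $N=\{u_1v_1,\dots,u_mv_m\}$, where $y$ is adjacent to every $u_i$ and to no $v_i$. The $m+1$ vertices $y,v_1,\dots,v_m$ are not independent, because $K-u_1$ has a perfect matching. So $m\ge2$, and we may assume that $v_1v_2$ is an edge. Then $C=y\,u_1v_1v_2u_2$ is a 5-cycle. If $m=2$, regularity gives $K=C$, which is the stated exception.

Let $m\ge3$. For each $x\in C$, a perfect matching of $C-x$ extends to one of $K-x$ by the edges $u_iv_i$ with $i\ge3$. By $(*)$, every vertex of $C$ has exactly one neighbor in $\{u_3,v_3\}$. As $C$ has odd length, two consecutive vertices have the same such neighbor. Write $C=x_1x_2x_3x_4x_5$ so that these are $x_1$ and $x_2$. Both $\{x_1,x_2,u_3\}$ and $\{x_1,x_2,v_3\}$ are then odd.

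Write $\{u_3,v_3\}=\{s,s'\}$, where $s$ is adjacent to $x_3$, and take $T=\{x_1,x_2,s'\}$. The edges $x_3s$, $x_4x_5$ and $u_iv_i$ for $i\ge4$ form a perfect matching of $K-T$, a contradiction. ∎

### 3.2. The general case

The next lemma lets the induction avoid the exception.

**Lemma 3.** *(a) Every graph on seven vertices has a vertex whose deletion leaves a non-exceptional graph.*

*(b) If a graph on nine vertices has an odd triple, then it has an odd triple whose deletion leaves a non-exceptional graph.*

**Proof.** In $C_5+K_1$, and hence in every exceptional graph, each pair of vertices lies in exactly two odd triples.

(a) Suppose the statement fails, and fix a pair of vertices. The pair lies in five triples, and discarding any one of them must leave exactly two odd ones. Then all five have the same parity, so the number left is 0 or 4, a contradiction.

(b) Suppose the statement fails. Let $T$ be odd and let $W=V-T$. For each $y\in W$, use Observation 1 to choose $t(y)\in T$ with $T-t(y)+y$ odd. Both $W$ and $W-y+t(y)$ induce exceptional graphs. Counting the odd triples through a pair $u,v\in W-y$ in these two graphs shows that $\{u,v,y\}$ and $\{u,v,t(y)\}$ have the same parity.

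Choose $y\ne y'$ with $t(y)=t(y')$. For all distinct $u,v\in W-y-y'$, the triples $\{u,v,y\}$ and $\{u,v,y'\}$ have the same parity. By Observation 1, so do $\{y,y',u\}$ and $\{y,y',v\}$. Thus $y,y'$ lie in 0 or 4 odd triples of $W$, a contradiction. ∎

**Lemma 4.** *If $H$ is not exceptional, then $p(H)=\min\{\lfloor n/3\rfloor,\mu(H)\}$.*

**Proof.** The upper bound follows from (1). We prove the lower bound by induction on $n$. Put $k=\lfloor n/3\rfloor$. If $\mu(H)\le k$, switch so that $\nu(H)=\mu(H)$, and apply Fact 1 and Lemmas 1 and 2.

Assume that $\mu(H)\ge k+1$. If $n>3k$, delete a vertex so as to leave a non-exceptional graph, using Lemma 3(a) when $n=7$. By (1) and induction, this graph has $k$ disjoint odd triples.

So let $n=3k$. From $k+1\le\mu(H)\le(3k-1)/2$ we get $k\ge3$. Every link has an edge, so an odd triple exists. Choose an odd triple $T$ such that $W=V-T$ induces a non-exceptional graph, using Lemma 3(b) when $n=9$. If $\mu(H[W])\ge k-1$, induction finishes the proof. Otherwise (1) gives $\mu(H[W])=k-2$.

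Switch $H$ so that $\nu(H[W])=k-2$. Let $Z$ be admissible for $H[W]$ with $r(H[W],Z)=k-2$, and put $e=k-2-|Z|$. By (2), the graph $H[W]-Z$ has $2|Z|+e+3$ odd components. For each $t\in T$, the set $Z+t$ is admissible for $H[W+t]$ and leaves the same components. Moreover,
$$k-1\le\mu(H)-2\le\mu(H[W+t])\le r(H[W+t],Z+t)=k-1 .$$
By Lemma 1, the set $Z$ and each of the three sets $Z+t$ have fillings.

*Claim. There is an odd component $K$ such that, for every $t\in T$, some filling of $Z+t$ avoids $K$.*

Call a set $\Sigma$ of slots of $Z+t$ *tight* if $|\Gamma(\Sigma)|=|\Sigma|$. Hall's condition holds and $|\Gamma(\cdot)|$ is submodular, so unions of tight sets are tight. Let $\Sigma_t$ be the largest tight set, which may be empty. Deleting a component outside $\Gamma(\Sigma_t)$ preserves Hall's condition for $Z+t$. We therefore need an odd component outside all three sets $\Gamma(\Sigma_t)$.

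There are more than $2|Z|+2$ odd components, so $\Sigma_t$ contains at most one slot of $t$. Fix a filling of $Z$, and let $\mathcal Y$ be the set of the $e+3$ odd components that it does not use. In this filling, the slots of $Z$ that belong to $\Sigma_t$ use all but at most one member of $\Gamma(\Sigma_t)$. Consequently, $\Gamma(\Sigma_t)$ contains at most one member of $\mathcal Y$. If it contains one, then all its other members are used by slots in $\Sigma_t$.

If some member of $\mathcal Y$ lies in no $\Gamma(\Sigma_t)$, the claim holds. Otherwise $e=0$, and each $\Gamma(\Sigma_t)$ contains exactly one of the three members of $\mathcal Y$. Since $|Z|=k-2\ge1$, we can pick $z\in Z$. One slot $\sigma$ of $z$ is fitted by vertices from at least two members of $\mathcal Y$, so $\sigma$ belongs to no $\Sigma_t$. The component used by $\sigma$ then lies in no $\Gamma(\Sigma_t)$. This proves the claim.

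Pick $y\in K$, and use Observation 1 to choose $t\in T$ with $T-t+y$ odd. The remaining graph $H[W+t-y]$ has $3(k-1)$ vertices. As $K-y$ has a perfect matching, the non-empty set $Z+t$ is admissible for this graph, and its $r$-value is still $k-1$. It has a filling by the claim. Lemma 2 supplies the other $k-1$ odd triples. ∎

**Proof of Theorem 2.** Let $H$ be non-exceptional. By (1) and Lemma 4, the formula follows once we show that $\mu(H)<\lfloor n/3\rfloor$ implies $\mu(H)=\nu(L_v)$ for some $v$.

Switch so that $\nu(H)=\mu(H)$, take $Z$ from Fact 1, and put $e=\mu(H)-|Z|$. By (2), there are more than $e$ odd components. At most $e$ components have more than one vertex, so some component is a single vertex $v$. Its neighborhood lies in $Z$, and switching at this neighborhood gives $\nu(L_v)\le r(H,Z)=\mu(H)$.

In $C_5+K_1$, an odd triple through the isolated vertex contains an edge of the cycle, and the complementary triple has type 2. So $p(H)=1$ for exceptional $H$.

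We can thus compute $p(H)$ with $n$ maximum matching computations. To construct a maximum packing, find an odd triple $T$ with $p(H-T)=p(H)-1$, delete it, and repeat. ∎

## 4. Algorithms for {0, 1}-edge-weighted graphs

We return to $n=3k$. The condition of Theorem 1 says that some type in $\{0,1\}$ and some type in $\{2,3\}$ have cost zero. Complementation turns the pair $\{0,2\}$ into $\{1,3\}$, so three pairs of types remain.

### 4.1. Types 1 and 2 have cost zero

In this case the partition of Theorem 3 is optimal for all values of $c_0$ and $c_3$.

**Proof of Theorem 3.** At most $\nu(H)$ triples of a partition contain an edge, and at most $\nu(\overline H)$ contain a non-edge. So the two stated numbers are lower bounds. We construct a partition attaining them by induction on $k$, the case $k=0$ being trivial. By symmetry, assume that $\nu(H)\le\nu(\overline H)$.

Suppose that $\nu(H)\ge k+1$, and take matchings of size $k+1$ in $H$ and in $\overline H$. Each covers $2k+2$ vertices, so some vertex is covered by both. The two matching edges at this vertex span a mixed triple. Deleting it destroys at most two edges of each matching. By induction, the remaining vertices split into $k-1$ mixed triples.

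Now suppose that $m=\nu(H)\le k$. Let $M$ be a maximum matching and $U$ the set of uncovered vertices. Then $U$ is independent and $|U|=3k-2m\ge m$. An edge of $M$ forms a triangle with at most one vertex of $U$, since otherwise $M$ could be augmented. Try to give the edges of $M$ distinct vertices of $U$ without creating a triangle. If this succeeds, we obtain $m$ mixed triples, and the rest of $U$ forms $k-m$ triples of type 0, as required.

By Observation 2, the attempt fails only if $m=k$ and one vertex $x\in U$ forms a triangle with every edge of $M$. The $k-1$ vertices of $U-x$ are then isolated, again because $M$ cannot be augmented. The other $2k+1$ vertices do not form a clique, as that would give $\nu(\overline H)\le k-1<\nu(H)$. Hence there are distinct edges $uv,u'v'\in M$ with $u$ and $u'$ non-adjacent. Take the mixed triple $\{u,v,u'\}$, and add one isolated vertex to $xv'$ and to each of the other $k-2$ edges of $M$. All $k$ triples are mixed. Every step takes polynomial time. ∎

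### 4.2. Types 0 and 3 have cost zero

Any six vertices contain a homogeneous triple, so a greedy procedure finds $k-1$ disjoint homogeneous triples. The difficulty lies in the last triple. By Ramsey's theorem, there is an absolute constant $R$ such that every coloring of the edges of $K_R$ with 64 colors has a monochromatic triangle.

**Lemma 5.** *Among any $R$ disjoint vertex sets of a common size $s\le6$, there are three whose union can be partitioned into homogeneous triples.*

**Proof.** Number the vertices of each set from 1 to $s$. Color each pair of sets by the collection of indices $i$ for which their $i$-th vertices are adjacent. Take three sets forming a monochromatic triangle. For each $i$, their $i$-th vertices form a homogeneous triple. ∎

**Lemma 6.** *In polynomial time, one can find a partition into homogeneous triples or determine that none exists.*

**Proof.** Greedily construct a packing $\mathcal S$ of $k-1$ homogeneous triples. Suppose that a partition into homogeneous triples exists, and let $\mathcal O$ be one that maximizes $|\mathcal O\cap\mathcal S|$. We show that $|\mathcal S\setminus\mathcal O|<14R$.

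For $S\in\mathcal S\setminus\mathcal O$, let $B_S$ be the union of the two or three members of $\mathcal O$ that meet $S$. The set $B_S-S$ has three or six vertices. If $S'\ne S$ and $B_{S'}$ meets $B_S$, then $S'$ meets $B_S-S$. So each $B_S$ meets at most six others.

If $|\mathcal S\setminus\mathcal O|\ge14R$, we can therefore select $2R$ disjoint sets $B_S$, and then $R$ of them with the same size. By Lemma 5, three of these, indexed by $S_1,S_2,S_3$, are such that $\bigcup_i(B_{S_i}-S_i)$ splits into homogeneous triples. Use these triples and $S_1,S_2,S_3$ in place of the members of $\mathcal O$ inside $\bigcup_iB_{S_i}$. None of the replaced triples belongs to $\mathcal S$, so $|\mathcal O\cap\mathcal S|$ increases, a contradiction.

The algorithm tries every subfamily of fewer than $14R$ members of $\mathcal S$. For each, it tries every regrouping of their vertices together with the three uncovered vertices. ∎

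When $c_0=c_3=0$, Lemma 5 shows that some optimal partition has fewer than $R$ mixed triples: otherwise three of them could be replaced by triples of cost zero. We enumerate all packings of fewer than $R$ mixed triples, apply Lemma 6 to the remaining vertices, and return the cheapest partition found.

### 4.3. Types 1 and 3 have cost zero

By Section 4.2 we may assume that $c_0>0$. Theorem 2 does not settle this case directly, because the two even types may have different costs. We distinguish the cases $c_2\le c_0$ and $c_2>c_0$.

**Lemma 7.** *If $c_1=c_3=0$, $c_0>0$ and $c_2\le c_0$, then $\varphi$-TP is solvable in polynomial time.*

**Proof.** After shifting and scaling, $\varphi=(0,1,\theta,1)$ with $0\le\theta\le1$. Let $H_j$ be $H$ together with $j$ new isolated vertices. We show that the optimal score equals
$$\max_{0\le j\le k}\big(\min\{k,p(H_j)\}-(1-\theta)j\big). \tag{3}$$

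Consider a partition with $m$ odd triples and $j$ triples of type 2. In each triple of type 2, replace one end of the path by a new vertex. This gives $m+j\le k$ disjoint odd triples in $H_j$. So the score $m+\theta j$ is at most (3).

Conversely, use Theorem 2 to find $s=\min\{k,p(H_j)\}$ disjoint odd triples in $H_j$. A triple containing a new vertex consists of that vertex and an edge of $H$. Since $s\le k$, the new vertices in these triples can be replaced by distinct unused vertices of $H$. At most $j$ triples change, and each still scores at least $\theta$. Grouping the remaining vertices arbitrarily gives a partition of score at least $s-(1-\theta)j$. ∎

For the other case, call a partition *saturated* if it contains $p(H)$ odd triples. The next two proofs share the following setup. If $H$ is non-exceptional and $p=p(H)<k$, Theorem 2 gives a vertex $v$ with $\nu(L_v)=p$. Let $B$ be the neighborhood of $v$ in $H$, and let $H'$ be obtained by switching at $B$. Let $Z$ be admissible for $H'$ with $r(H',Z)=p$. Components and slots refer to $H'$ and $Z$. Every odd triple contains a vertex of $Z$ or two vertices of one component.

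**Lemma 8.** *If $c_1=c_3=0$, a cheapest saturated partition can be found in polynomial time.*

**Proof.** If $H$ is exceptional we use brute force, and if $p=k$ we use Theorem 2. Otherwise, consider a saturated partition and let $U$ be the union of its even triples.

Since $p=r(H',Z)$, exactly $|Z|$ of its odd triples meet $Z$, each in one vertex. Also, for each component $K$, exactly $\lfloor|K|/2\rfloor$ of its other odd triples contain at least two vertices of $K$. It follows that the vertices of $U$, together with the two companions of each $z\in Z$, lie in distinct odd components. The companions of $z$ are non-adjacent in $H'$ and form an odd triple with $z$, so exactly one of them is adjacent to $z$. Therefore:

$(**)$ The set $U$ consists of $n-3p$ vertices from distinct odd components, and some filling of $Z$ avoids these components.

In particular, $U$ is independent in $H'$, so $H[U]$ is complete bipartite with sides $U\cap B$ and $U-B$, one of which may be empty. The cost of a cheapest partition of $U$ thus depends only on $j=|U\cap B|$. Such a partition is found by dynamic programming over the two side sizes.

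If $p\le2$, enumerate all packings of $p$ odd triples. If $p\ge3$, every set $U$ satisfying $(**)$ arises from a saturated partition. Indeed, $Z$ remains admissible for $H'-U$, has a filling, and has $r$-value $p$. By Lemma 2, the $3p$ vertices outside $U$ split into odd triples, which Theorem 2 finds.

It remains to find, for each $j$, a set $U$ satisfying $(**)$ with $|U\cap B|=j$, if there is one. Add $j$ slots fitted by the vertices of $B$ and $n-3p-j$ slots fitted by the vertices outside $B$. Then compute a bipartite matching of all slots, old and new, to distinct odd components. We return the best result over all $j$. ∎

**Lemma 9.** *Let $H$ be non-exceptional with $p(H)<k$, and let $\mathcal O$ be a partition with $p(H)-d$ odd triples. One can delete at most $2d$ triples from $\mathcal O$ so that the rest is a saturated partition of the remaining graph.*

**Proof.** In each odd triple of $\mathcal O$, mark either one vertex of $Z$ or two vertices of one component. For a subfamily $\mathcal O'\subseteq\mathcal O$ with vertex set $V'$ and with $m'$ odd triples, define
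$$s(\mathcal O')=|Z\cap V'|+\sum_K\big\lfloor|K\cap V'|/2\big\rfloor-m',$$
where $K$ ranges over the components of $H'-Z$. The first two terms together bound $p(H[V'])$ from above. So $\mathcal O'$ is saturated whenever $s(\mathcal O')=0$. Initially, $s(\mathcal O)=d$.

If $X$ is the set of unmarked vertices of $V'$, then
$$s(\mathcal O')=|Z\cap X|+\sum_K\big\lfloor|K\cap X|/2\big\rfloor .$$
While this is positive, $X$ contains a vertex of $Z$ or two vertices of one component. Deleting the at most two triples containing them lowers $s$ by at least one. ∎

**Lemma 10.** *If $c_1=c_3=0$ and $c_2>c_0>0$, then $\varphi$-TP is solvable in polynomial time.*

**Proof.** As before, we may assume that $H$ is non-exceptional and $p=p(H)<k$. The vertices left uncovered by a maximum packing of odd triples contain no triangle. Hence any six of them contain a triple of type 0, and some partition costs at most $(k-p-1)c_0+c_2$.

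A partition with $p-d$ odd triples costs at least $(k-p+d)c_0$. So an optimal partition has $d<c_2/c_0$. Enumerate all packings of at most $2c_2/c_0$ triples, and complete each by a cheapest saturated partition of the remaining graph, using Lemma 8. By Lemma 9, one of the resulting partitions is optimal. ∎

This completes the algorithmic part of Theorem 1.

## 5. Hardness results

We reduce from 3-Dimensional Matching, in the following form due to Petrank [10].

**Fact 2.** *There are constants $\Delta$ and $\delta>0$ for which the following problem is NP-hard. The input is a family of 3-element subsets of a set $X$ of size $3h$, with every element in at most $\Delta$ subsets. The task is to distinguish families that contain $h$ disjoint subsets from families that contain no more than $(1-\delta)h$ disjoint subsets.*

For each subset $\{x_1,x_2,x_3\}$ in the family, create a *gadget* with nine new vertices $s_i,t_i,u_i$, where $i=1,2,3$. Its *standard triples* are
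$$\{s_1,s_2,s_3\},\qquad\{s_i,t_i,u_i\},\qquad\{x_i,t_i,u_i\}\qquad(i=1,2,3).$$
Together with $X$ there are $3k$ vertices, where $k\le(1+3\Delta)h$. We define two graphs on these vertices.

- The graph $F_3$ has all pairs inside standard triples as edges. Its triangles are exactly the standard triples.
- The graph $F_2$ has the edges $s_1s_2$, $s_2s_3$, $t_is_i$, $t_iu_i$ and $t_ix_i$ of each gadget. It has no triangle, and every standard triple has type 2.

For $j\in\{2,3\}$, call a triple of $F_j$ *full* if it has type $j$.

**Lemma 11.** *If the family contains $h$ disjoint subsets, there is a partition into standard triples. If it contains no more than $(1-\delta)h$, then every partition of $F_2$ or $F_3$ has at least $\delta h/4$ triples that are not full.*

**Proof.** For the first statement, use $\{s_1,s_2,s_3\}$ and the triples $\{x_i,t_i,u_i\}$ in the gadgets of the $h$ disjoint subsets. Use the triples $\{s_i,t_i,u_i\}$ in all other gadgets.

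Now take a partition with $f$ triples that are not full. Call a gadget *intact* if its nine vertices lie in full triples. At most $3f$ gadgets are not intact. In an intact gadget, each $u_i$ lies in $\{s_i,t_i,u_i\}$ or in $\{x_i,t_i,u_i\}$. If the latter holds for some $i$, then $s_i$ must lie in $\{s_1,s_2,s_3\}$, so the latter holds for all $i$. In that case, select the subset of this gadget.

The selected subsets are disjoint. An element of $X$ that they miss lies in a triple that is not full, or belongs to a subset whose gadget is not intact. So they miss at most $3f+9f$ elements, and $12f\ge3\delta h$. ∎

**Proof of Theorem 1, hardness part.** Suppose that $\max\{\varphi_0,\varphi_1\}\ne\max\{\varphi_2,\varphi_3\}$. By complementation, we may assume that $c_0,c_1>0$. Use $F_2$ if $c_2=0$, and $F_3$ otherwise. In both cases the triples of cost zero are exactly the full triples.

By Lemma 11, it is NP-hard to distinguish optimal cost zero from optimal cost at least $\eta k$, for a constant $\eta>0$ depending on $\varphi$. If $\varphi\ge0$, this is a constant-factor gap between the scores $k\max_i\varphi_i$ and $k(\max_i\varphi_i-\eta)$. ∎

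**Proof of Theorem 4.** Choosing one edge from each triple of a partition gives a matching with $k$ edges, and every such matching extends to a partition. So for the score $\alpha x$ with $\alpha\ge0$, it suffices to extend a heaviest matching with $k$ edges. For the score $\gamma z$ with $\gamma\le0$, it suffices to extend a lightest one. Both can be found in polynomial time [8].

For the other cases, put $\varphi=(0,\alpha,\alpha+\beta,\alpha+\beta+\gamma)$, define the costs $c_i$ as before, and let $P=\{i:c_i>0\}$. For weights in $[0,1]$, the score of a triple falls short of $\max_i\varphi_i$ by
$$c_0(1-x)+c_1(x-y)+c_2(y-z)+c_3z, \tag{4}$$
and each term is non-negative.

The tractable cases above are $P\subseteq\{0\}$ and $P\subseteq\{3\}$. If $P$ contains $\{0,1\}$ or $\{2,3\}$, Theorem 1 gives hardness already for $\{0,1\}$ weights. Replacing every weight $w$ by $1-w$ reverses the roles of $c_0,\dots,c_3$ in (4), so $P=\{1,3\}$ is equivalent to $P=\{0,2\}$. Two cases remain.

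*Case 1: $P$ is $\{1\}$, $\{2\}$, $\{1,2\}$ or $\{0,2\}$.* Use $F_3$ if $c_2>0$, and $F_2$ otherwise. Give its edges weight 1, and give its non-edges distinct multiples of $1/n^2$ in $(0,1)$. If (4) vanishes on a triple, two of its weights are equal, so $x=y=1$. When $x=y=1$, expression (4) equals $c_2(1-z)$. Hence (4) vanishes exactly on the full triples.

*Case 2: $P=\{0,3\}$.* Use $F_2$. Give weight 1 to the edges $s_1s_2$ and $t_iu_i$, weight 0 to its other edges, and weight $1/2$ to its non-edges. Expression (4) vanishes exactly when a triple contains both a pair of weight 1 and a pair of weight 0. This holds for all standard triples, and only for full triples.

In both cases, Lemma 11 shows that it is NP-hard to decide whether the score $k\max_i\varphi_i$ is attained. After scaling, all weights are polynomially bounded integers. ∎

## 6. Conclusion

For $\{0,1\}$ weights and assuming P ≠ NP, optimal triple partitions can be computed efficiently exactly when a disconnected triple and a connected triple tie for the best score. M2PP and MTP are hard because they award the best score only to connected triples.

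We leave three questions open. Can all tractable cases be solved in a time bound of small degree that is independent of $\varphi$? What is the classification for parts of size four? Which of the NP-hard score vectors admit better approximation ratios than weighted 3-Set Packing provides?
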